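# Sparse approximate couplings for attractive Markov random fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Markov properties make triangular transport maps sparse, but only up to the fill-in created by variable elimination, which is severe on most graphs. Spantini, Bigoni and Marzouk asked whether a target can instead be approximated by a measure with additional Markov properties. We answer this question for *attractive* (totally positive) fields on $\mathbb R^n$, with error measured per coordinate. We assume that the interaction potential has a bounded Hessian and that the average marginal variance is bounded. The graph and the single-site terms are arbitrary, and no convexity or mixing condition is imposed. For every $\varepsilon>0$, a triangular map then pushes a standard Gaussian to within $\varepsilon n$ of the target in reverse Kullback–Leibler divergence, and the number of variables in each component is bounded independently of $n$. If the target has a positive density, the inverse map can be made sparse as well in a suitable ordering, and the approximation is a Markov random field of bounded degree. For pairwise attractive fields on a cube with bounded total interaction per site, a sparse map with this accuracy is computable in polynomial time for fixed $\varepsilon$. So is the log normalizing constant, up to $\varepsilon n$. Attractiveness cannot be dropped: some smooth fields of bounded degree admit no such map.

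## 1 Introduction

This paper concerns the number of variables on which the components of a transport map must depend. In variational inference, one seeks a map $T$ that pushes a Gaussian reference $\eta$ close to a target $\pi$ on $\mathbb R^n$, by minimizing $\mathcal D_{\rm KL}(T_\sharp\eta\,\|\,\pi)$. Triangular maps are a common choice because the density of their pushforward is explicit. In high dimensions, they can be represented only if each component involves few variables.

Spantini, Bigoni and Marzouk [23] showed how the Markov structure of $\pi$ determines such low-dimensional structure exactly. Their bounds follow variable elimination, so the dimensions involved grow with the treewidth of the graph: like $\sqrt n$ on a planar grid and like $n$ on an expander. They also found that direct maps are typically dense even when their inverses are sparse. In their discussion, they asked whether a target can be well approximated, in the divergence above, by a measure whose extra Markov properties permit a sparser map [23, Section 9].

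Answers to questions of this kind have needed strong structure. Some are specific to Gaussians [17, 21]. Others use analyticity and decaying importance of the variables [26], log-concavity with a bounded condition number [7], strong spatial mixing [3], or interactions so diffuse that a product measure is already accurate [5, 9, 14]. Sparse autoregressive approximations are nevertheless used for general non-Gaussian spatial posteriors [25].

Our main contribution is to show that the *sign* of the interactions can replace these hypotheses. Consider an attractive target whose interaction potential has a bounded Hessian and whose average marginal variance is bounded. Theorem 5.1 shows that, at a cost of $\varepsilon$ nats per coordinate, it has a triangular map with a bounded number of inputs per component. The bound does not depend on the dimension, the degree, or the treewidth. The target may be multimodal or critical, and it may include arbitrary site-wise likelihoods.

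Two further results complement this one. For pairwise attractive fields on a cube with bounded total interaction per site, the nonconvex variational problem can be solved to the same accuracy in polynomial time (Theorem 6.1). This includes ferromagnetic Ising models with arbitrary external fields. Without the sign condition, sparse approximation can fail even for smooth fields of bounded degree (Theorem 7.1). The positive results concern scaling in $n$: their dependence on $\varepsilon$ is far too large to be practical.

Section 2 fixes notation, and Sections 3 and 4 describe the maps and the targets. Sections 5–7 contain the three theorems. Section 8 discusses their limits. All proofs are in Appendix A.

## 2 Notation

**Vectors and graphs.** Let $[n]=\{1,\dots,n\}$. Given an ordering of $[n]$, $x_{<i}$ collects the variables that precede $x_i$. We write $x_J$ for a subvector, $T^i$ for a component of a map, and $\vee,\wedge$ for coordinatewise maximum and minimum. A function is *nondecreasing* if it is so in every variable. The distance between two nodes of a graph is the length of a shortest path.

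**Measures and random variables.** Throughout, $\eta$ is the standard Gaussian measure on $\mathbb R^n$, $X\sim\eta$, and $\Phi$ is the standard normal distribution function. The pushforward of $\eta$ by $T$ is $T_\sharp\eta$. The quantile function of a law $q$ on $\mathbb R$ is $u\mapsto\inf\{z:q((-\infty,z])\ge u\}$. Logarithms are natural.

## 3 Triangular maps and the variational objective

We write the target as

$$\pi(dz)=\mathfrak c^{-1}e^{-W(z)}\,\mu_1(dz_1)\cdots\mu_n(dz_n),\tag{3.1}$$

where $W\in C^2(\mathbb R^n)$ and the *site measures* $\mu_i$ are probability measures on $\mathbb R$.

A Borel map $T$ is *triangular*, for a given ordering, if $T^i$ depends only on $(x_{<i},x_i)$ and is nondecreasing in $x_i$. We call it *invertible* if each $x_i\mapsto T^i(x)$ is an increasing bijection of $\mathbb R$.

The *kernel* $q_i^T(\cdot\,|\,x_{<i})$ is the law of $T^i(x_{<i},X_i)$. Conversely, any family of kernels defines a triangular map, by evaluating their quantile functions at $\Phi(x_i)$. The Knothe–Rosenblatt (KR) rearrangement from $\eta$ to a measure $\nu$ is obtained in this way: its $i$th kernel is the conditional law of $z_i$ under $\nu$ given $z_{<i}=T^{<i}(x)$.

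**Definition 3.1 (Sparse map).** A map is *$k$-sparse* if there are input sets $J_i\ni i$ such that $T^i$ depends only on $x_{J_i}$, each $J_i$ has at most $k$ elements, and each index belongs to at most $k$ of the sets.

A $k$-sparse triangular map is also decomposable in the sense of [23]. Updating the coordinates from last to first writes it as a composition of $n$ maps of effective dimension at most $k$.

For a triangular map with $\mathbb E|W(T(X))|<\infty$, define

$$\mathcal F(T)=\mathbb E\,W(T(X))+\sum_{i}\mathbb E\,\mathcal D_{\rm KL}\big(q_i^T(\cdot\,|\,X_{<i})\,\|\,\mu_i\big)+\log\mathfrak c .\tag{3.2}$$

We call the first term the *energy* and the summands the *entropy terms*.

**Lemma 3.1 (Variational objective).** *We have $\mathcal D_{\rm KL}(T_\sharp\eta\,\|\,\pi)\le\mathcal F(T)$. Equality holds if $T$ is invertible, or is the KR rearrangement to some measure.*

## 4 Attractive Markov networks

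We say that $\pi$ is *Markov* with respect to a graph $\mathcal G$ on $[n]$ if $\partial_i\partial_jW=0$ for all distinct nonadjacent $i,j$; compare [23, Lemma 4.1].

**Definition 4.1 (Attractive and smooth targets).** The measure (3.1) is *attractive* if $\partial_i\partial_jW\le0$ everywhere for all $i\ne j$. It is *$\beta$-smooth* if $\|\nabla^2W\|_{\rm op}\le\beta$ everywhere.

Attractiveness is equivalent to submodularity,

$$W(z\vee z')+W(z\wedge z')\le W(z)+W(z'),\tag{4.1}$$

that is, to multivariate total positivity of $e^{-W}$ [16].

Neither condition involves the site measures, so both survive conditioning on observations whose likelihood factorizes over sites. For example, take a Gaussian prior whose precision matrix is bounded and has nonpositive off-diagonal entries, together with any site-wise likelihood. Other examples are priors with smooth convex penalties on differences $z_i-z_j$, lattice $\phi^4$ fields, and ferromagnetic Ising models.

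A density proportional to $\exp(-W_0(z)-\sum_iu_i(z_i))$ with $\|\nabla^2W_0\|_{\rm op}\le\beta$ fits (3.1) after moving $\beta z_i^2$ from $W_0$ to each $u_i$. This replaces $\beta$ by at most $3\beta$.

## 5 Approximate sparsity of triangular transports

### 5.1 Sparsity bounds

The following theorem is our main result.

**Theorem 5.1 (Sparse transports for attractive fields).** *Let $\pi$ be attractive and $\beta$-smooth, and suppose that $Z\sim\pi$ satisfies $\frac1n\sum_i\operatorname{Var}(Z_i)\le\sigma^2$, where $\beta,\sigma>0$. For $\varepsilon>0$, put*

$$k=\exp\!\big(C\,(1+\beta\sigma^2/\varepsilon^2)^{17}\big),$$

*where $C$ is a universal constant. The following statements hold.*

1. *For every ordering, there is a $k$-sparse triangular map $T$ with*
$$\mathcal D_{\rm KL}(T_\sharp\eta\,\|\,\pi)\le\varepsilon n.\tag{5.1}$$
*It is invertible if every $\mu_i$ has a strictly positive density.*

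2. *If every $\mu_i$ has a strictly positive density, there are an ordering and an invertible triangular map $T$ satisfying (5.1) such that both $T$ and $T^{-1}$ are $k$-sparse. The density of $T_\sharp\eta$ factorizes over the cliques of a graph of maximum degree at most $k$.*

3. *If $\pi$ is Markov with respect to $\mathcal G$, the maps in Parts 1 and 2 can be chosen so that $T^i$ depends only on inputs within distance $k$ of $i$ in $\mathcal G$.*

Part 1 concerns the direct map, for which exact sparsity is rare. It requires no search for a good ordering, and the graph may be complete.

Part 2 supplies the additional Markov properties sought in [23]. The approximation is a Bayesian network with fewer than $k$ parents per node, and both sampling and density evaluation take $n$ evaluations of low-dimensional functions. Its graph need not be a subgraph of $\mathcal G$ or have small treewidth. The sparsity of $T^{-1}$ does not come from elimination on that graph.

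Part 3 shows that, on graphs of bounded degree, an adequate sparsity pattern can be written down before anything is computed. It holds even when $\pi$ has long-range correlations.

### 5.2 The source of sparsity

The proof has three ingredients.

First, we observe $Z$ through strong Gaussian noise and replace $\pi$ by the resulting posterior. This costs little divergence, preserves attractiveness, and makes the variance of $\sum_iZ_i$ of order $n$. This decomposition of a measure is due to Eldan [9], in the form given by El Alaoui and Montanari [8].

Second, the KR rearrangement to an attractive measure is nondecreasing in *all* its variables. Nothing can cancel in the variance of $\sum_iT^i$, so that single number bounds the sum of all entries of the mean Jacobian. A typical component thus has bounded total influence, and it nearly depends on few variables by a Gaussian version of Friedgut's theorem [10]; see [2, 6] for continuous versions. Graham and Grimmett [13] earlier used a monotone triangular coupling to transfer influence inequalities to totally positive measures.

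Third, we delete the other variables by averaging the *kernels*. This preserves every one-dimensional marginal and can only decrease the entropy terms in (3.2). No estimate on the derivatives or the site measures is then needed.

For Part 2, a random ordering lets us arrange the dependencies in a bounded number of layers. Random orderings are used similarly in parallel sampling [1].

### 5.3 Connection to Gaussian and mean-field approximations

For a Gaussian target, the inverse KR rearrangement is a Cholesky factor of the precision matrix. Kyng and Sachdeva [17] showed that every graph Laplacian has a sparse approximate Cholesky factor, whatever its treewidth. Part 2 is a nonlinear counterpart of that result, with a weaker notion of error.

The case $k=1$ is the mean-field approximation. Its error is $o(n)$ when the interactions are diffuse [5, 9, 14], but is typically of order $n$ on sparse graphs. For the targets of Theorem 5.1, a bounded number of inputs per component reduces this error to $\varepsilon n$.

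## 6 Computation of sparse transports

When $\pi$ is not log-concave, minimizing (3.2) is generally a nonconvex problem. For attractive targets it has a different useful structure. Triangular maps with prescribed input sets are closed under pointwise maximum and minimum, and after discretization the objective is submodular for these operations.

**Theorem 6.1 (Global variational inference).** *Let each $\mu_i$ be supported in $[0,1]$, and let $W(z)=\sum_{i<j}W_{ij}(z_i,z_j)$ with $W_{ij}\in C^2(\mathbb R^2)$ and $\partial_1\partial_2W_{ij}\le0$. Suppose that given numbers $b_{ij}=b_{ji}$ bound, in absolute value, the second derivatives of $W_{ij}$ on $\mathbb R^2$, and $W_{ij}$ and its first derivatives on $[0,1]^2$. Suppose also that $\sum_jb_{ij}\le b$ for all $i$. For every $\varepsilon>0$, a deterministic algorithm returns:*

1. *a triangular map satisfying (5.1), each component of which depends on at most $C(b,\varepsilon)$ inputs;*
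2. *a number within $\varepsilon n$ of $\log\mathfrak c$.*

*It uses $C(b,\varepsilon)\,n^{O(1)}$ real arithmetic operations, logarithms, evaluations of the $W_{ij}$, and evaluations of the $\mu_i$ on intervals. The exponent of $n$ is absolute.*

The map is returned as a collection of finite tables, which are composed with the quantile functions of the $\mu_i$.

Take $\mu_i$ on $\{0,1\}$ and $W_{ij}=-b_{ij}z_iz_j$. Theorem 6.1 then approximates the free energy per site of a ferromagnetic Ising model with arbitrary external fields, at any fixed temperature, on any graph of bounded degree.

For fields of one sign, much sharper randomized approximation is known [15]. With mixed signs, approximating $\mathfrak c$ to small relative error on general graphs is as hard as approximately counting independent sets in bipartite graphs [12]. Our additive guarantee on $\log\mathfrak c$ does not settle that problem.

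Submodular minimization was previously used to optimize the Bethe free energy of attractive binary models [24]; see [4] for continuous domains. The Bethe value is a lower bound on $\log\mathfrak c$ [20], but its error per site need not be small.

## 7 An obstruction without attractiveness

One might hope that smoothness and bounded degree suffice. They do not.

**Theorem 7.1 (Fields with no sparse direct transport).** *There are constants $\beta,\sigma,\Delta,c>0$ such that, for infinitely many $n$, there is a $\beta$-smooth measure $\pi$ on $\mathbb R^n$ with the following properties.*

1. *It has a smooth positive density, all its marginal variances are at most $\sigma^2$, and it is Markov with respect to a graph of maximum degree at most $\Delta$.*
2. *In any ordering, every invertible triangular map whose components depend on at most $c\sqrt n$ inputs satisfies $\mathcal D_{\rm KL}(T_\sharp\eta\,\|\,\pi)\ge n/10$.*

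The example is a smoothed expander code [22]. It has exponentially many well-separated modes, and a sparse map cannot spread its mass among enough of them. The argument adapts ideas from sampling lower bounds for codes [18] and from the overlap gap method [11].

## 8 Discussion

**The error criterion.** The bound (5.1) controls the objective of variational inference, per coordinate. It does not imply closeness in total variation, and the map may select one phase of a multimodal target. We do not know whether Part 2 of Theorem 5.1 has an analogue for $\mathcal D_{\rm KL}(\pi\,\|\,T_\sharp\eta)$, the divergence relevant to learning from samples.

**The variance assumption.** The variance enters the proof only through the term $\frac12\log\det(I+\tau^{-2}\operatorname{Cov}(Z))$ in (A.6). The conclusions therefore persist, with $k$ depending on $\beta$, $\tau$ and $\varepsilon$, whenever this term is at most $\varepsilon n/2$. This allows some families with unbounded marginal variances.

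**Further questions.** We have not optimized the exponent $17$, and we do not know whether $k$ can be polynomial in $1/\varepsilon$. Theorem 7.1 also leaves open whether general fields of bounded degree can be approximated in the sense of (5.1) by maps for which only the inverse is sparse.

## Appendix A. Proofs

**Proof of Lemma 3.1.** Put $\tilde Z=T(X)$. By the chain rule, $\mathcal D_{\rm KL}(T_\sharp\eta\|\pi)$ is given by (3.2) with each kernel replaced by the law of $\tilde Z_i$ given $\tilde Z_{<i}$. Since $\tilde Z_{<i}$ is a function of $X_{<i}$, that law is a conditional average of the kernel. Convexity of the divergence gives the inequality. In both stated cases the kernel is already a function of $\tilde Z_{<i}$, so equality holds. $\square$

Three auxiliary lemmas precede the proof of the main theorem.

**Lemma A.1 (Monotonicity).** *Let $\pi$ be attractive and $\beta$-smooth. For $\tau>0$ and $y\in\mathbb R^n$, let $\pi_y(dz)\propto e^{-|z-y|^2/2\tau^2}\pi(dz)$. In any ordering, the KR rearrangement from $\eta$ to $\pi_y$ is nondecreasing. Its kernels are equivalent to the respective $\mu_i$.*

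*Proof.* Let $p(z)=\exp(-W(z)-|z-y|^2/2\tau^2)$, and let $p_i(z_{<i},z_i)$ be its integral against the site measures of the later variables.

Each $p_i$ is positive and finite everywhere. Indeed, the corresponding integral of $e^{-W}$ is finite at some point. Moving the earlier variables to any other point changes $W$ by at most a constant times one plus the norm of the later variables. The Gaussian factor absorbs this change.

By (4.1), $p(z\vee z')p(z\wedge z')\ge p(z)p(z')$. This inequality is preserved when some variables are integrated against a product measure [16, Proposition 3.2]. Hence, for $z_{<i}\le z'_{<i}$, the ratio $p_i(z'_{<i},\cdot)/p_i(z_{<i},\cdot)$ is nondecreasing. The conditional laws, which are proportional to $p_i(z_{<i},\cdot)\mu_i$, therefore increase stochastically with $z_{<i}$. Induction along the ordering finishes the proof. $\square$

The next lemma is a form of Friedgut's theorem, proved by the usual hypercontractive argument [10, 6].

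**Lemma A.2 (Influences).** *Let $f:\mathbb R^n\to[0,1]$ be Borel and nondecreasing, and put $I_j=\mathbb E[X_jf(X)]\in[0,1]$. For $0<s\le1$ and $J\subset[n]$,*

$$\mathbb E\operatorname{Var}(f(X)\,|\,X_J)\le\sqrt s\sum_jI_j+\frac1{\sqrt s}\sum_{j\notin J}I_j^{1+s/5}.$$

*Proof.* Let $\hat f_\alpha$ be the coefficients of $f$ in the orthonormal Hermite basis, and let $P_u$ be the Ornstein–Uhlenbeck semigroup. The left side is the sum of $\hat f_\alpha^2$ over the multi-indices not supported in $J$. It is therefore at most

$$\sum_\alpha(1-e^{-s|\alpha|})\hat f_\alpha^2+\sum_{j\notin J}\|\partial_jP_{s/2}f\|_2^2 .$$

Let $X'$ be an independent copy of $X$. Put $X_\phi=X\cos\phi+X'\sin\phi$, and define $\phi_0$ by $\cos\phi_0=e^{-s}$, so that $\phi_0\le\sqrt{2s}$. The first sum equals

$$\tfrac12\mathbb E\big(f(X)-f(X_{\phi_0})\big)^2\le\tfrac12\mathbb E\big|f(X)-f(X_{\phi_0})\big|.$$

The derivative of $X_\phi$ in $\phi$ is a standard Gaussian independent of $X_\phi$. For smooth $f$ with bounded gradient, the last expression is thus at most $\frac12\phi_0\,\mathbb E|\nabla f|$. Monotonicity gives $\mathbb E|\nabla f|\le\sum_j\mathbb E\,\partial_jf=\sum_jI_j$. For general $f$, apply this to $P_uf$ and let $u\to0$. This gives the first term.

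For the second term, put $g=\partial_jP_{s/4}f\ge0$. Gaussian integration by parts gives $\|g\|_1\le I_j$ and $\|g\|_\infty\le s^{-1/2}$. Nelson's inequality [19] states that $\|P_ug\|_2\le\|g\|_{1+e^{-2u}}$. With $p=1+e^{-s/2}$, it yields

$$\|\partial_jP_{s/2}f\|_2^2\le\|P_{s/4}g\|_2^2\le\|g\|_1^{2/p}\,\|g\|_\infty^{2-2/p}\le s^{-1/2}I_j^{1+s/5},$$

because $2/p=1+\tanh(s/4)\ge1+s/5$. $\square$

**Lemma A.3 (Localization).** *Let $T$ be a $k$-sparse triangular map and let $\mathcal G$ be a graph on $[n]$. There are triangular maps $T_w$, $w\in\mathbb R^n$, obtained by freezing some inputs $x_j$, $j\neq i$, of each $T^i$ at the values $w_j$, such that $T^i_w$ depends only on inputs within distance $k$ of $i$. If $X'\sim\eta$ is independent of $X$, then:*

1. *each entropy term of $T_{X'}$ has expectation equal to that of $T$;*
2. *$(T^i_{X'}(X))_{i\in Q}$ has the same law as $(T^i(X))_{i\in Q}$ whenever $Q$ is a clique of $\mathcal G$, or a pair with disjoint input sets.*

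*Proof.* Let $R_j=\{i:j\in J_i\}$, and let $R_j^0$ be the connected component of $j$ in the subgraph induced on $R_j$. Replace $x_j$ by $w_j$ in $T^i$ exactly when $i\in R_j\setminus R_j^0$. Since $|R_j^0|\le k$, the remaining inputs lie within distance $k$.

Each component keeps its own variable, and its other arguments are still independent standard Gaussians. This proves Part 1. For $Q$ as in Part 2, the members of $Q\cap R_j$ either all use $X_j$ or all use $X'_j$, for each $j$. Their joint law is unchanged. $\square$

**Proof of Theorem 5.1.** Fix $\tau>0$ and $0<s\le1$, to be chosen in Step 4. Put

$$\theta=s^{5/s},\qquad R=s^{-1/8},\qquad L=\lceil1/s\rceil,\qquad k_0=1+\frac1{s\theta}.$$

*Step 1: a noisy observation.* Let $Y=Z+\tau G$, where $G\sim\eta$ is independent of $Z$. The law of $Z$ given $Y=y$ is $\pi_y$. Since the Gaussian maximizes entropy at fixed covariance,

$$\mathbb E\,\mathcal D_{\rm KL}(\pi_Y\|\pi)=I(Z;Y)\le\tfrac12\log\det\big(I+\tau^{-2}\operatorname{Cov}(Z)\big).\tag{A.1}$$

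For Part 1, use the prescribed ordering. For Part 2, draw independent uniform labels $\omega_i\in[0,1)$, independent of $(Z,Y)$, and order the sites by their labels. Say that $i$ lies in *layer* $\lfloor L\omega_i\rfloor$.

Let $T$ be the KR rearrangement to $\pi_Y$ in the ordering used. We may realize $Z=T(X)$, with $X$ independent of $(Y,\omega)$. Write $\mathbb E_X$ for integration over $X$ alone, and $\operatorname{Var}_X$ for the corresponding variance. Write $\mathbb E$ for the full expectation. All objects below are built from integrals and quantile functions, so they are measurable in $(Y,\omega)$.

Define

$$a_{ij}=\tau^{-1}\mathbb E_X[Z_iX_j],\qquad r_i=\sum_ja_{ij},\qquad c_j=\sum_ia_{ij}.$$

Lemma A.1 gives $a_{ij}\ge0$, and $a_{ij}=0$ if $j$ comes after $i$. The variable $\sum_i(Z_i-Y_i)/\tau$ has law $N(0,n)$, and $c_j$ is its $\mathbb E_X$-inner product with $X_j$. The Bessel and Cauchy–Schwarz inequalities give

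$$\mathbb E\sum_jc_j^2\le n,\qquad\mathbb E\sum_ir_i=\mathbb E\sum_jc_j\le n.\tag{A.2}$$

*Step 2: the input sets.* Let $\chi$ be the projection of $\mathbb R$ onto $[-R,R]$, and put

$$f_i=\frac12+\frac1{2R}\,\chi\Big(\frac{Z_i-Y_i}\tau\Big)\in[0,1].$$

Both $f_i$ and $Z_i/\tau-f_i$ are nondecreasing functions of $X$. Hence $0\le\mathbb E_X[X_jf_i]\le a_{ij}$. Define

$$J_i^0=\{i\}\cup\{j:\ a_{ij}>\theta,\ c_j\le1/s\}\quad\text{if }r_i\le1/s,$$

and $J_i^0=\{i\}$ otherwise. These sets satisfy Definition 3.1 with $k_0$ in place of $k$.

Since $\theta^{s/5}=s$, Lemma A.2 shows that, when $r_i\le1/s$,

$$\mathbb E_X\operatorname{Var}_X(f_i\,|\,X_{J_i^0})\le2\sqrt s\,r_i+s^{-1/2}\sum_{j:\,c_j>1/s}a_{ij}.$$

By (A.2), $\mathbb E\sum_{j:c_j>1/s}c_j\le sn$, and the expected number of indices with $r_i>1/s$ is at most $sn$. Summing over $i$ gives

$$\sum_i\mathbb E\operatorname{Var}_X(f_i\,|\,X_{J_i^0})\le4\sqrt s\,n.\tag{A.3}$$

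For Part 1, take $J_i=J_i^0$. For Part 2, let $A_i$ consist of $i$ and all sites in earlier layers, and take $J_i=J_i^0\cap A_i$.

To bound the cost of this restriction, fix $i$ and $v\in[0,1]$, and set

$$M_t(v)=\mathbb P\big(f_i\le v\ \big|\ Y,\ (\omega_j)_{j\ne i},\ (Z_j)_{j\ne i,\ \omega_j<t}\big),\qquad0\le t\le1.$$

This is a $[0,1]$-valued martingale in $t$, independent of $\omega_i$. Let $t_i=\lfloor L\omega_i\rfloor/L$. Orthogonality of martingale increments gives

$$\mathbb E\big(M_{\omega_i}(v)-M_{t_i}(v)\big)^2\le\frac1L\sum_{\ell=1}^L\mathbb E\big(M_{\ell/L}(v)-M_{(\ell-1)/L}(v)\big)^2\le\frac1{4L}.$$

Almost surely, $f_i$ is the quantile of the distribution function $M_{\omega_i}$ at $\Phi(X_i)$. Let $g_i$ be the same quantile of $M_{t_i}$. It depends on $X$ only through $X_{A_i}$, and

$$\mathbb E(f_i-g_i)^2\le\mathbb E|f_i-g_i|=\int_0^1\mathbb E\big|M_{\omega_i}(v)-M_{t_i}(v)\big|\,dv\le\tfrac12\sqrt s .$$

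By the Hermite expansion, the expected conditional variance given $X_{J_i^0\cap A_i}$ is at most the sum of those given $X_{J_i^0}$ and given $X_{A_i}$. In both cases, (A.3) therefore yields

$$\sum_i\mathbb E\operatorname{Var}_X(f_i\,|\,X_{J_i})\le5\sqrt s\,n.\tag{A.4}$$

*Step 3: the sparse map.* For fixed $(Y,\omega)$, let $\hat q_i(\cdot\,|\,x_{J_i\setminus i})$ be the average of the kernel $q_i^T$ over the Gaussian inputs outside $J_i$. Let $\hat T$ be the triangular map with these kernels, and put $\hat Z=\hat T(X)$. It has the following properties.

- It is $k_0$-sparse. It is nondecreasing, because $T$ is.
- Given $(Y,\omega,X_{J_i\setminus i})$, the variables $\hat Z_i$ and $Z_i$ have the same law.
- Its entropy terms are at most those of $T$, by convexity.
- Its kernels are equivalent to the $\mu_i$. It is therefore invertible when these have positive densities.

Define $\hat f_i$ from $\hat Z_i$ as $f_i$ was defined from $Z_i$, and let $\bar f_i=\mathbb E_X[f_i\,|\,X_{J_i}]$. Given $(Y,\omega,X_{J_i\setminus i})$, both $\hat f_i$ and $\bar f_i$ are nondecreasing functions of $X_i$, and $\hat f_i$ has the law of $f_i$. The monotone coupling of two laws on $\mathbb R$ minimizes the mean square distance. Hence $\mathbb E(\hat f_i-\bar f_i)^2\le\mathbb E(f_i-\bar f_i)^2$, and

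$$\mathbb E(f_i-\hat f_i)^2\le4\,\mathbb E\operatorname{Var}_X(f_i\,|\,X_{J_i}).$$

Both $(Z_i-Y_i)/\tau$ and $(\hat Z_i-Y_i)/\tau$ are standard normal. Since $|u-\chi(u)|\le u^2/4R$, each differs from its projection by at most $3/(16R^2)$ in mean square. Together with (A.4), this gives

$$\frac{\mathbb E|Z-\hat Z|^2}{\tau^2n}\le3(2R)^2\cdot20\sqrt s+\frac{18}{16R^2}\le256\,s^{1/4}.\tag{A.5}$$

*Step 4: the divergence.* Since $\mathbb E_X[\hat Z-Z]=0$, smoothness gives

$$\mathbb E\big[W(\hat Z)-W(Z)\big]\le\mathbb E\big\langle\nabla W(Z)-\nabla W(Y),\hat Z-Z\big\rangle+\tfrac\beta2\,\mathbb E|\hat Z-Z|^2 .$$

We have $\mathbb E|\nabla W(Z)-\nabla W(Y)|^2\le\beta^2\tau^2n$. By (A.5), the right side is at most $144\,\beta\tau^2s^{1/8}n$.

Lemma 3.1 gives $\mathcal F(T)=\mathcal D_{\rm KL}(\pi_Y\|\pi)$. Using (A.1) and the comparison of entropy terms, we obtain

$$\mathbb E\,\mathcal F(\hat T)\le\tfrac12\log\det\big(I+\tau^{-2}\operatorname{Cov}(Z)\big)+144\,\beta\tau^2s^{1/8}n.\tag{A.6}$$

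The first term is at most $n\sigma^2/2\tau^2$. Choose

$$\tau^2=\frac{\sigma^2}{\varepsilon},\qquad s=\min\Big\{1,\Big(\frac{\varepsilon^2}{288\,\beta\sigma^2}\Big)^8\Big\}.$$

Each term in (A.6) is then at most $\varepsilon n/2$. Some value of $(Y,\omega)$ therefore gives $\mathcal F(\hat T)\le\varepsilon n$, and (5.1) follows from Lemma 3.1. Moreover, $\log k_0^{2L}=O(s^{-2}\log(2/s))$, so $k_0^{2L}\le k$ for a universal $C$. This proves Part 1.

*Step 5: the inverse.* In the setting of Part 2, draw an arrow $j\to i$ when $j\in J_i\setminus\{i\}$. Every arrow enters a later layer, so directed paths have at most $L$ nodes. Each node, counted together with its ancestors, gives a set of at most $k_0^L$ nodes. The same holds for descendants.

If $z=\hat T(x)$, then $x_i$ is determined by $z_i$ and $x_{J_i\setminus i}$. By induction, the $i$th component of $S=\hat T^{-1}$ depends only on the $z_j$ for which $j$ is $i$ or an ancestor of $i$. Hence $S$ is $k_0^L$-sparse.

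Identifying the kernels with their Lebesgue densities, the density of $\hat T_\sharp\eta$ is

$$\prod_i\hat q_i\big(z_i\,\big|\,S^{J_i\setminus i}(z)\big).$$

Each factor involves at most $k_0^L$ variables, and each variable occurs in at most $k_0^L$ factors. Joining variables that share a factor gives a graph of degree at most $k_0^{2L}$. This proves Part 2.

*Step 6: locality.* Suppose $\pi$ is Markov with respect to $\mathcal G$. Möbius inversion gives $W=\sum_QW_Q(z_Q)$, where

$$W_Q(z_Q)=\sum_{Q'\subset Q}(-1)^{|Q\setminus Q'|}\,W(z_{Q'},0).$$

The term $W_Q$ vanishes unless $Q$ is a clique, and it has at most quadratic growth. Lemma A.3 thus gives $\mathbb E\,\mathcal F(\hat T_{X'})=\mathcal F(\hat T)$, so $\mathcal F(\hat T_w)\le\varepsilon n$ for some $w$. Freezing inputs preserves invertibility and only shrinks the input sets, so Step 5 still applies. This proves Part 3. $\square$

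**Proof of Theorem 6.1.** The target is attractive and $2b$-smooth, with $\sigma^2\le1/4$. Also, $|\partial_iW|\le b$ on $[0,1]^n$. Use the natural ordering. The preceding proof supplies $k=k(b,\varepsilon)$ and a nondecreasing $k$-sparse triangular map $T$, with values in $[0,1]^n$, such that $\mathcal F(T)\le\varepsilon n/8$. We show that a nearly as good map lies in an explicit finite family, and then optimize over that family.

*Step 1: explicit input sets.* Put $\gamma=\varepsilon/8k^2$, and let $\mathcal G$ join $i$ and $j$ when $b_{ij}>\gamma$. Its degree is at most $b/\gamma$. Let $B_i$ be the set of $j\le i$ within distance $k$ of $i$. Then $|B_i|\le N:=(1+b/\gamma)^k$.

Apply Lemma A.3. The joint law of two components changes only if they are nonadjacent and share an input. There are at most $k^2n/2$ such pairs, and each changes the energy by at most $2\gamma$. Thus some $T_w$ satisfies $\mathcal F(T_w)\le\varepsilon n/4$. It is nondecreasing, and its $i$th component has at most $k$ inputs, all in $B_i$.

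*Step 2: discretization.* Divide each input axis into $m$ intervals of equal Gaussian measure, called *cells*. Divide $[0,1]$ into consecutive intervals $U_1,\dots,U_A$ of length $1/A$. We modify the kernels of $T_w$ in three stages.

(a) Average each kernel over the product cell containing its arguments. The entropy term does not increase.

A nondecreasing $[0,1]$-valued function of $l\le k$ variables has mean oscillation at most $k/m$ on product cells. Indeed, the $m^l$ cells lie on at most $lm^{l-1}$ diagonals, and the oscillations along each diagonal sum to at most one. For each $x_i$, the new quantile lies between the infimum and the supremum of the old ones over the cell. The component therefore moves by at most $k/m$ in $L^1(\eta)$.

(b) Replace each kernel $q$ by $\sum_ap_a\,\mu_i(\cdot\,|\,U_a)$, where $p_a=q(U_a)$. The component moves by at most $1/A$. The divergence from $\mu_i$ does not increase, and it becomes

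$$\sum_ap_a\log\frac{p_a}{\mu_i(U_a)}.\tag{A.7}$$

(c) Round every $p_a$ down to a multiple of $1/m$, and give the remainder to an interval of largest $\mu_i$-mass. The component moves by at most $A/m$ in $L^1(\eta)$. The sum $-\sum_ap_a\log\mu_i(U_a)$ does not increase. The change in $\sum_ap_a\log p_a$ tends to zero uniformly as $m\to\infty$ with $A$ fixed.

Choose $A\ge8b/\varepsilon$, and then $m$ large in terms of $b,\varepsilon,k,A$. The resulting map has $\mathcal F\le\varepsilon n/2$.

This map is described by *tables*

$$t_i:[m]^{B_i}\to\{a:\mu_i(U_a)>0\},$$

each nondecreasing in its $i$th argument. When the other arguments are fixed, $p_a$ is the fraction of values of the $i$th argument at which $t_i=a$. Conversely, every such family $t=(t_i)$ defines a triangular map $T_t$. Almost surely, $T_t^i$ lies in the closure of $U_a$, where $a$ is the value of $t_i$ at the cells containing the inputs.

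Let $D(t)$ be the average, over uniformly random cells, of $W(t_1/A,\dots,t_n/A)$ plus the sum over $i$ of (A.7). Then

$$|D(t)+\log\mathfrak c-\mathcal F(T_t)|\le bn/A\le\varepsilon n/8.\tag{A.8}$$

*Step 3: submodularity.* The families of tables are closed under pointwise $\vee$ and $\wedge$. The energy part of $D$ is submodular by (4.1).

For (A.7), fix the other arguments, and let $N_a(t)$ count the values of the $i$th argument at which $t_i\le a$. Because the tables are monotone in that argument,

$$N_a(t\vee t')=N_a(t)\wedge N_a(t'),\qquad N_a(t\wedge t')=N_a(t)\vee N_a(t').$$

Each summand of (A.7) is a convex function of $N_a-N_{a-1}$. A convex function of a difference of two variables is submodular in those variables. Hence $D$ is submodular.

Encode $t$ by the set of triples $(i,u,a)$ with $t_i(u)\ge a$. These sets are closed under union and intersection, and their ground set has at most $nAm^N$ elements. The smallest and largest members are explicit, as is the smallest member containing any given triple. On a family given in this way, a submodular function can be minimized with polynomially many evaluations and arithmetic operations [27]. One evaluation of $D$ costs $C(b,\varepsilon)n^2$ operations.

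Let $t^*$ be a minimizer. By (A.8), $0\le\mathcal F(T_{t^*})\le3\varepsilon n/4$ and $|D(t^*)+\log\mathfrak c|\le\varepsilon n$. Return $T_{t^*}$ and $-D(t^*)$. $\square$

**Proof of Theorem 7.1.** In this proof, $|v|$ denotes Hamming weight and $H$ denotes Shannon entropy.

We use expander codes [22]. There are constants $d$ and $0<\alpha\le1/20$ such that, for infinitely many $n$, some binary matrix $P$ with $n$ columns and at most $n/2$ rows has the following properties. Each row and each column contains at most $d$ ones, and

$$|Pv|\ge|v|\qquad\text{for all }v\in\mathbb F_2^n\text{ with }|v|\le\alpha n.\tag{A.9}$$

*Step 1: the target.* Let $\mu_i=N(0,1)$ and $B=16/\alpha$. Choose $\delta>0$ so small that $p=\mu_i((-\delta,\delta))$ satisfies

$$pe^{Bd}-\log(1-p)\le1/50.$$

Let $g:\mathbb R\to[-1,1]$ be smooth and equal to the sign function outside $(-\delta,\delta)$. Define

$$W(z)=\frac B2\sum_a\Big(1-\prod_{i:P_{ai}=1}g(z_i)\Big).$$

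The Hessian is bounded independently of $n$, and the degree of the graph is at most $d^2$. Changing one variable changes $W$ by at most $Bd$, so $\mathbb E Z_i^2\le e^{Bd}$. This proves Part 1.

*Step 2: reduction to signs.* Put $v_i=\mathbf 1\{z_i<0\}$. Then

$$W(z)\ge B|Pv|-Bd\,\#\{i:|z_i|<\delta\},\qquad\mathfrak c\ge(1-p)^n2^{-n/2}.$$

Under $\mu_i$, the sign is independent of the event $\{|z_i|<\delta\}$. For any law $q$, data processing, superadditivity of the divergence from a product measure, and the Gibbs variational inequality give

$$\mathcal D_{\rm KL}(q\|\mu_i)\ge\log2-H_q(v_i)+Bd\;q((-\delta,\delta))-pe^{Bd}.$$

Let $T$ be invertible and triangular, with at most $k\le\alpha\sqrt n/12$ inputs per component. Let $V$ be the sign vector of $T(X)$. By Lemma 3.1,

$$\mathcal D_{\rm KL}(T_\sharp\eta\|\pi)\ge B\,\mathbb E|PV|-\sum_iH(V_i\,|\,X_{<i})+\frac n2\log2-\frac n{50}.\tag{A.10}$$

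Let $K$ be the set of inputs used by more than $16k$ components, so that $|K|\le n/16$. For $i\notin K$,

$$H(V_i|X_{<i})=H(V_i|X_{<i},X_K)\le H(V_i|V_{<i},X_K).$$

Consequently,

$$\sum_iH(V_i\,|\,X_{<i})\le\frac n{16}\log2+H(V\,|\,X_K).\tag{A.11}$$

*Step 3: low energy forces low entropy.* Condition on any value of $X_K$. We claim that, under this conditional law,

$$B\,\mathbb E|PV|-H(V)\ge-\frac n4\log2.\tag{A.12}$$

If $\mathbb E|PV|\ge\alpha n/16$, the left side is nonnegative. Suppose then that $\mathbb E|PV|<\alpha n/16$.

Resample each remaining input independently with probability $\rho$, and let $V^\rho$ be the resulting sign vector. It has the same law as $V$. The distance $D_\rho=|V+V^\rho|$ is a sum of $n$ indicators, each independent of all but at most $16k^2$ of them. Hence $\operatorname{Var}D_\rho\le4k^2n$.

The mean of $D_\rho$ is continuous in $\rho$ and vanishes at $\rho=0$. Suppose that it equals $\alpha n/2$ for some $\rho$. By Chebyshev's inequality, $\alpha n/4\le D_\rho\le3\alpha n/4$ with probability at least $1/2$. On this event, (A.9) gives $|PV|+|PV^\rho|\ge\alpha n/4$. It follows that $\mathbb E|PV|\ge\alpha n/16$, a contradiction.

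Thus $\mathbb E D_1<\alpha n/2$. With $p_i=\mathbb P(V_i=1)$, this gives

$$\frac1n\sum_i\min(p_i,1-p_i)\le\frac1n\sum_i2p_i(1-p_i)\le\frac1{40}.$$

By subadditivity and concavity, $H(V)/n$ is at most the binary entropy of $1/40$, which is less than $\frac14\log2$. This proves (A.12).

Average (A.12) over $X_K$, and combine it with (A.10) and (A.11):

$$\mathcal D_{\rm KL}(T_\sharp\eta\|\pi)\ge\Big(\frac3{16}\log2-\frac1{50}\Big)n\ge\frac n{10}.\qquad\square$$
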